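# Approximately Tight Flow Bounds for the Graph Partitioning Problem with a Prescribed Positive Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of cutting a graph with $n$ vertices of total weight $N$ into $p$ parts of weight at most $M$, where $M\ge(1+\varepsilon)N/p$ and $0<\varepsilon\le1$. We give a lower bound of multicommodity flow type that is within a factor $O(\log n)$ of the optimum on all graphs. On planar graphs, and on graphs with a fixed excluded minor, it is within a constant factor. The comparison is with the optimum for the same $M$, and the factors depend neither on $p$ nor on $\varepsilon$.

The bound is the value of a linear program of size $p^{O(p/\varepsilon)}N^{O(1)}$ whose constraints do not depend on the edges. A randomized algorithm finds a feasible partition with the same guarantees in time $p^{O(p/\varepsilon)}$ times a polynomial, also for weights given in binary. Finally, the dependence on $\varepsilon$ is optimal. For two parts and unit vertex weights, edge-independent linear relaxations of polynomial size with a constant gap on planar graphs exist if and only if $\varepsilon=\Omega(1/\log n)$.

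## 1 Introduction

In the Graph Partitioning problem the vertices of a graph have to be distributed over $p$ parts of weight at most $M$, so that the edges between the parts have minimum total weight. Applications such as load balancing usually allow $M$ to exceed the average weight $N/p$ by a few percent, but this limit must then be respected. Exact algorithms need lower bounds for the given value of $M$. In [25] N. Sensen derives such bounds from multicommodity flows: if every feasible partition separates commodities of a guaranteed total size, then this size divided by the congestion is a lower bound. His strongest bound, MVarMC, lets a linear program choose the commodities. He also shows that his two weaker bounds can be spoiled by a cheap partition that is infeasible.

MVarMC can be spoiled as well, even on a weighted path (Theorem 3). So we ask whether any small linear program of this kind is close to the optimum on every instance. For fixed $p$ and fixed positive imbalance $\varepsilon$ we show that the answer is yes.

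- A linear program of size $p^{O(p/\varepsilon)}N^{O(1)}$ has gap $O(\log n)$ on all graphs and gap $O(h)$ on graphs without a $K_h$ minor (Theorem 1). This is an approximate max-flow min-cut theorem in which the balance is not relaxed.
- The proof gives a randomized approximation algorithm with these factors that never exceeds $M$ (Theorem 2).
- For $p=2$ the factor $2^{O(1/\varepsilon)}$ in the size is necessary for a constant gap, already on disjoint unions of paths, if the constraints do not depend on the edges (Theorem 4).

Most earlier guarantees compare two different values of $M$. This is the case for the flow method of T. Leighton and S. Rao [22] and for the spreading metrics of G. Even et al. [11]. It is also the case for the algorithms in [3, 5, 14] and for the planar approximation scheme of K. Fox, P. Klein, and S. Mozes [16]. Such results do not estimate the optimum for the given $M$, since decreasing $M$ by one can increase the optimum by an arbitrary factor.

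Fewer results keep $M$ fixed. In [12] U. Feige and R. Krauthgamer approximate the minimum bisection within a polylogarithmic factor, and in [24] H. Räcke improves the factor to $O(\log n)$. His reduction to trees, followed by dynamic programming, applies to every $M$ and every fixed $p$ if the vertex weights are polynomially bounded. So $O(\log n)$ is not new as an approximation ratio in that case. What is new is that a small relaxation attains it. In [21] E. Lee obtains the factor $O(\log M)$ for unit vertex weights and an unrestricted number of parts. For planar graphs, $p=2$, and $M\ge\frac23N$, N. Garg, H. Saran, and V. Vazirani [17] obtain the factor 2. To our knowledge, no constant factor in polynomial time was known for planar graphs with $p=2$ and a fixed ratio $\frac12<M/N<\frac23$, or with $p\ge3$ and a small fixed imbalance. Theorem 2 covers these cases.

The construction uses several known ideas. Our inequalities are relatives of the knapsack tree inequalities of C. Ferreira et al. [15] and of the knapsack cover inequalities [9]. Their left side is the cost of a rent-or-buy network [26]. To represent them compactly we adapt the use of monotone circuits by A. Bazzi et al. [7]. The rounding uses moats as in [18], density nets as in [10], and random clusters in the spirit of [5]. Enumerating the sides of a few sample vertices appears in [13], and we express it by disjunctive programming [4]. The main new step is the proof of Theorem 1. It rounds a fractional solution and a conditioned version of it independently, in such a way that their scales cancel.

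Section two contains the definitions and two tools. Section three presents the new bound and proves its quality, and section four turns the proof into an algorithm. Section five treats the limits of MVarMC and of all linear relaxations. The lemmas are proved in the appendix.

## 2 Definitions

### 2.1 Graph Partitioning

**Definition 1**
An instance consists of a graph $G=(V,E)$, positive integer vertex weights $g$, nonnegative integer edge weights $f$, and integers $p\ge2$ and $M$. A partition $V=V_1\cup\dots\cup V_p$ is *feasible* if $g(V_j)\le M$ for all $j$. Empty parts are allowed. $CutSize$ is the minimum weight of the edges between different parts of a feasible partition. It is $\infty$ if no feasible partition exists.

We write $n=|V|$ and $N=g(V)$. Except in section five we assume
$$M\ge(1+\varepsilon)\frac Np,\qquad 0<\varepsilon\le1,\qquad\text{and put}\quad K:=\lceil p/\varepsilon\rceil .$$
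A set of vertices is *light* if its weight is less than $N/K$, and *heavy* otherwise.

### 2.2 Multicommodity Flows and Relaxations

Our metrics may give distance zero to different points. The *metric of a partition* is 0 inside the parts and 1 between them.

**Definition 2**
A *linear relaxation* for $(V,g,p,M)$ is a linear system in variables $d(v,w)$, $v,w\in V$, and auxiliary variables, such that the metric of every feasible partition extends to a solution. It does not depend on $E$ or $f$. Its *size* is its number of inequalities. For a given graph its value is
$$Bound:=\min\ f\cdot d,\qquad f\cdot d:=\sum_{\{v,w\}\in E}f(\{v,w\})\,d(v,w).$$
It has *gap at most $\alpha$* on a class of graphs if $CutSize\le\alpha\cdot Bound$ on that class.

A relaxation whose solutions are metrics is a flow bound in the sense of [25]. For commodities of sizes $D_{v,w}\ge0$, let $CutFlow(D)$ be the minimum of $\sum D_{v,w}d(v,w)$ over its solutions. This amount crosses every feasible partition. If $D$ can be routed with congestion $c>0$, the triangle inequality gives $CutFlow(D)/c\le Bound$. Equality holds when the commodities are the weighted edges themselves. So $Bound$ is the best flow bound that this guarantee can give, and the task is to design the guarantee.

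### 2.3 Decompositions

**Definition 3**
Let $\beta\ge1$. The graph $G$ is *$\beta$-decomposable* if the following holds for every metric $d$ on $V$ and every $\Delta>0$. There is a random partition of $V$ into classes of diameter at most $\Delta$ that separates each edge $\{u,v\}$ with probability at most $\beta\,d(u,v)/\Delta$.

Every graph is $O(\log n)$-decomposable [6]. Graphs with a fixed excluded minor are $O(1)$-decomposable [20], and $\beta=O(h)$ suffices if the minor is $K_h$ [1]. These partitions can be sampled in polynomial time. The cited results concern shortest path distances for arbitrary edge lengths. They imply Definition 3, because the shortest path distances for the lengths $d(u,v)$ are at least $d$.

We need a version in which the diameter varies from place to place.

**Lemma 1**
Let $G$ be $\beta$-decomposable, let $d$ be a metric on $V$, and let $U\subseteq V$. Let $r:U\to\mathbb R_{\ge0}$ satisfy $|r(u)-r(v)|\le d(u,v)$. Then there is a random partition of $\{v\in U:r(v)>0\}$ into *pieces* $P$, with numbers $s_P>0$, such that:

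(a) $P$ has diameter at most $s_P/2$, and $s_P\le r(v)<2s_P$ for all $v\in P$.

(b) If $\{u,v\}\subseteq U$ is an edge with $r(u)\ge r(v)$ and $r(u)>0$, then the probability that no piece contains both ends is at most $7\beta\,d(u,v)/r(u)$.

For $U\subseteq V$ and $0<t\le g(U)$, the *$t$-radius* $\rho(v)$ of $v\in U$ is the least $s\ge0$ for which $\{w\in U:d(v,w)\le s\}$ has weight at least $t$. We call this ball $B_v$. The triangle inequality gives $|\rho(u)-\rho(v)|\le d(u,v)$. A subset of $U$ that contains $v$ and has diameter less than $\rho(v)$ has weight less than $t$.

**Lemma 2**
Let $Q_0$ be a possibly empty set of points of the metric space outside $U$. A set $Q\subseteq U$ with the following properties can be computed in polynomial time.

(a) The balls $B_a$, $a\in Q$, are pairwise disjoint.

(b) For every $v\in U$ there is a $b\in Q_0\cup Q$ with $d(v,b)\le2\rho(v)$, and with $\rho(b)\le\rho(v)$ if $b\in Q$.

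(c) If $a\in Q$ and $v\in B_a$, then $\rho(v)\ge\rho(a)/2$ and $d(v,Q_0)\ge\rho(a)$.

## 3 Multicommodity Bounds

### 3.1 General Idea

A relaxation can fail in two ways. It may describe a part that is too heavy by a tiny amount whose removal is expensive. It may also describe clusters that are each small enough but cannot be packed into $p$ parts.

Against the first failure we use inequalities that measure distances relative to the excess weight. They let us find $p$ cores of weight at most $M$, but some vertices are left over. Light sets of leftover vertices can always be packed. So it remains to cut the leftover vertices into light sets.

Near a vertex whose $N/K$-radius is $r$, this costs about $1/r$ times the fractional cost. That is too much if $r$ is small. We therefore make the linear program decide the parts of at most $K$ *anchor* vertices, chosen so that every vertex has an anchor within three times its radius. Then the vertex is left over only with probability $O(r)$, and the two factors cancel.

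### 3.2 The Linear Program

We add one *terminal* $\tau_j$ for each part and put $V^+=V\cup\{\tau_1,\dots,\tau_p\}$. The metric of a partition is extended by placing $\tau_j$ in part $j$.

**Definition 4**
A metric $d$ on $V^+$ is *normalized* if $d\le1$ and $d(\tau_i,\tau_j)=1$ for $i\ne j$. It is *admissible* if, in addition,
$$t\cdot d(T)+\sum_{v\in C}g(v)\,d(v,q(v))\ \ge\ t \tag{1}$$
holds for all of the following choices:

- an index $j$ and a set $C\subseteq V$ with $t:=g(C)-M>0$;
- a tree $T$ on a subset of $V\cup\{\tau_j\}$ that contains $\tau_j$;
- a map $q$ from $C$ to the vertices of $T$.

Here $d(T)$ is the total length of $T$. Its edges need not belong to $G$.

The metric of a feasible partition is admissible. If an edge of $T$ is cut, the first term of (1) is at least $t$. Otherwise $T$ lies in part $j$, and the sum equals $g(C\setminus V_j)\ge t$.

**Lemma 3**
There is a linear system of size $(pN)^{O(1)}$, in $d$ and auxiliary variables, with two properties. The metric of every feasible partition extends to a solution, and in every solution $d$ is admissible.

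**Definition 5**
An *anchor family* is a family $\mathcal H$ of subsets of $V$, each of size at most $K$, such that for every collection of pairwise disjoint heavy sets some $H\in\mathcal H$ meets all of them.

**Lemma 4**
Form $\lceil e^Kn\ln(8K+8)\rceil$ sets independently, each by $K$ independent draws from the distribution $g/N$. With probability at least $7/8$ they are an anchor family.

**Definition 6**
Fix an anchor family $\mathcal H$. The relaxation *AnchorMC* has a variable metric $d$ on $V^+$. For each $H\in\mathcal H$ and each map $\ell:H\to\{1,\dots,p\}$ it also has variables $\lambda_{H,\ell}\ge0$ and $d_{H,\ell}$. Its constraints are
$$\begin{array}{ll}
\forall H:&\sum_\ell\lambda_{H,\ell}=1,\qquad\sum_\ell d_{H,\ell}=d,\\[2pt]
\forall H,\ell,\ \forall a\in H:&d_{H,\ell}(a,\tau_{\ell(a)})=0,\\[2pt]
\forall H,\ell:&d_{H,\ell}\text{ is }\lambda_{H,\ell}\text{ times an admissible metric.}
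\end{array}$$

The last line is linear: multiply the constant terms in Definition 4 by $\lambda_{H,\ell}$. The *compact version* uses the system of Lemma 3 in the same way. Its solutions are also solutions of AnchorMC, and by Lemmas 3 and 4 its size can be taken to be $p^{O(K)}N^{O(1)}$.

Both versions are relaxations. Given a feasible partition, set $\lambda_{H,\ell}=1$ for the map $\ell$ that it induces on $H$, and set the variables of the other maps to zero.

Each $H$ acts like a small branch & bound tree, and one metric $d$ has to be compatible with all these trees. A single $H$ would not be enough. Take three disjoint square grids of equal size with unit weights, $p=2$, and $M=\lceil0.55n\rceil$. Cut the anchors out of the grids and attach them to $\tau_1$, and keep the three remainders and $\tau_2$ as separate classes. This gives an admissible metric of cost $O(1)$, while $CutSize=\Omega(\sqrt n)$.

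### 3.3 Quality of the Bound

The rounding needs only a few of the inequalities (1). Let $d$ be normalized. Consider an index $j$ and a set $C=\{v\in V:d(v,\tau_j)\le\theta\}$ with $t=g(C)-M>0$. Apply Lemma 2 with $U=C$, this $t$, and $Q_0=\{\tau_j\}$. Let $T$ be a minimum spanning tree of $Q\cup\{\tau_j\}$, and let $q(v)$ be a vertex of $T$ nearest to $v$. All ties are broken in a fixed order. This gives at most $pn$ inequalities, which we call the *tests* of $d$.

**Lemma 5**
Let $G$ be $\beta$-decomposable, and let $d$ be a normalized metric that satisfies its tests. Then there is a random partition $V=A_1\cup\dots\cup A_p\cup Z$ such that:

(a) $g(A_j)\le M$ for all $j$.

(b) $\Pr[v\in Z]\le100\,\min_jd(v,\tau_j)$ for every $v\in V$.

(c) Each edge $\{u,v\}$ is separated with probability at most $872\,\beta\,d(u,v)$.

**Theorem 1**
Let $M\ge(1+\varepsilon)N/p$ with $0<\varepsilon\le1$. On every $\beta$-decomposable graph both versions of AnchorMC satisfy
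$$Bound\ \le\ CutSize\ \le\ 3000\,\beta\cdot Bound .$$
In particular, one linear relaxation of size $p^{O(p/\varepsilon)}N^{O(1)}$ has gap $O(\log n)$ on all graphs and gap $O(h)$ on graphs without a $K_h$ minor.

**Proof:**
The first inequality holds for every relaxation. For the second, take any solution, with metric $d$. We construct a random feasible partition that cuts each edge $\{u,v\}$ with probability at most $3000\beta\,d(u,v)$.

*Choosing the anchors.* Let $r(v)$ be the $N/K$-radius of $v$ in $V$ with respect to $d$. Apply Lemma 2 with $U=V$ and $Q_0=\emptyset$. The balls $B_b$, $b\in Q$, are disjoint and heavy, so some $H\in\mathcal H$ meets all of them. For $v\in V$ take the point $b$ of Lemma 2(b) and choose $a_v\in H\cap B_b$. Then
$$d(v,a_v)\le2r(v)+r(b)\le3r(v).$$

*Choosing the cores.* Pick $\ell$ with probability $\lambda_{H,\ell}$ and put $d^\ell=d_{H,\ell}/\lambda_{H,\ell}$. Then $d^\ell$ is admissible and $\mathbb E\,d^\ell=d$. Apply Lemma 5 to $d^\ell$ to obtain $A_1,\dots,A_p,Z$. On average over $\ell$, an edge $\{u,v\}$ is separated with probability at most $872\beta\,d(u,v)$.

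In $d^\ell$ the anchor $a_v$ has distance zero from a terminal. Since $a_v$ does not depend on $\ell$, Lemma 5(b) gives
$$\Pr[v\in Z]\ \le\ 100\,\mathbb E\,d^\ell(v,a_v)\ =\ 100\,d(v,a_v)\ \le\ 300\,r(v). \tag{2}$$

*Cutting the rest.* Independently of all previous choices, apply Lemma 1 with $U=V$, the original metric $d$, and the function $r$. A piece $P$ has diameter less than $r(v)$ for $v\in P$, so it is light. By (2), with probability one $Z$ contains no vertex with $r(v)=0$. Hence the sets $Z\cap P$ partition $Z$ into light sets.

Consider an edge $\{u,v\}$ with $r(u)\ge r(v)$. This step cuts it only if $u\in Z$ and no piece contains both ends. If $r(u)=0$, that has probability zero. Otherwise, by independence, its probability is at most
$$300\,r(u)\cdot\frac{7\beta\,d(u,v)}{r(u)}=2100\,\beta\,d(u,v).$$

*Packing.* Start with $V_j=A_j$. Add the sets $Z\cap P$ one at a time, each to a part of currently least weight. That part weighs at most $N/p$ before the addition, and less than $N/p+N/K\le M$ after it. So the final partition is feasible. Packing cuts no further edge, and $872+2100\le3000$. ■

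## 4 Approximation Algorithm

The compact version is polynomial in $N$, which may be exponential in the input length. The algorithm therefore works with Definition 6 and generates the inequalities (1) when they are needed.

**Theorem 2**
Let $M\ge(1+\varepsilon)N/p$ with $0<\varepsilon\le1$, and let all weights be given in binary. There is a randomized algorithm with running time $p^{O(p/\varepsilon)}$ times a polynomial in the input length that does the following with probability at least $\frac12$. It either reports correctly that no feasible partition exists, or it returns a number $z\le CutSize$ and a feasible partition that cuts weight $O(\log n)\cdot z$. On graphs without a $K_h$ minor the factor $O(\log n)$ can be replaced by $O(h)$.

**Proof:**
Sample $\mathcal H$ as in Lemma 4. The program is a relaxation whatever the outcome is. For an integer $z$, consider the polytope given by Definition 6 and $f\cdot d\le z$. It has $p^{O(K)}n^{O(1)}$ variables.

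Call a point *accepted* if it satisfies all constraints other than (1), and if $d_{H,\ell}/\lambda_{H,\ell}$ satisfies its tests whenever $\lambda_{H,\ell}>0$. In polynomial time we can either accept a given point or find a constraint that it violates.

Emptiness of a rational polytope can be decided with a separation oracle, in time polynomial in the dimension and in the encoding length of one constraint [19]. We run this method and stop as soon as a point is accepted. Until then all oracle answers are correct. So the run either yields an accepted point or proves $CutSize>z$.

If the run for $z=\sum_ef(e)$ yields no point, the instance is infeasible. Otherwise binary search finds an integer $z\ge0$ with an accepted point and with $CutSize>z-1$. By integrality, $z\le CutSize$.

The proof of Theorem 1 uses (1) only through Lemma 5, so it applies to the accepted point. All its steps take polynomial time in the size of that point. If $\mathcal H$ is an anchor family, the expected cut weight is at most $3000\beta z$. Markov's inequality and Lemma 4 complete the proof. ■

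For $p=2$ the running time is polynomial as long as $\varepsilon=\Omega(1/\log n)$.

## 5 Theoretical Analyses

### 5.1 An Upper Bound on the MVarMC Bound

For unit vertex weights, MVarMC [25] routes commodities of sizes $s(v,w)$, $v\ne w$, with congestion at most one. It maximizes
$$\sum_v\Big(\sum_{w\ne v}s(v,w)-\bar s_v(M-1)\Big)+\tilde s\,R(M-R),$$
where $\bar s_v=\max_ws(v,w)$, $\tilde s=\min_v\bar s_v$, and $R=n\bmod M$. It is noted in [25] that this bound can avoid a given cheap infeasible cut by sending nothing across it. Two such cuts are enough to defeat it.

**Theorem 3**
Let $G$ be a path with unit vertex weights, where $3$ divides $n$. Let the two edges that split it into equal thirds have weight 1, and let all other edges have weight $L$. For $p=2$ and $n/2\le M<2n/3$ we have $CutSize\ge L$, while the MVarMC bound is at most 2.

**Proof:**
No part can contain two thirds of the vertices, so an edge of weight $L$ must be cut. The commodities between different thirds have total size at most 2. Those from $v$ to its own third have total size at most $\bar s_v(n/3-1)$. Also $\tilde s\le\frac1n\sum_v\bar s_v$ and $R(M-R)\le M^2/4\le n^2/9$. So the objective is at most
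$$2+\Big(\frac n3-M+\frac n9\Big)\sum_v\bar s_v\le2 .\qquad ■$$

### 5.2 The Size of Linear Relaxations

We use a theorem of G. Braun and S. Pokutta [8, Theorem 3.1], which extends Rothvoß's lower bound for the matching polytope. Let $k$ be even. Index a matrix by the perfect matchings $\mu$ of $K_k$ and the odd vertex sets $U$, and let $\delta(U)$ be the set of edges leaving $U$. For every fixed $0<\eta<1$, the matrix with entries $|\mu\cap\delta(U)|-\eta$ has nonnegative rank $2^{\Omega(k)}$.

**Theorem 4**
For every $\alpha>1$ there are $c>0$ and $m_0$ with the following property. Let $p=2$, $g\equiv1$, $\varepsilon\ge0$, and $M=\lceil(1+\varepsilon)n/2\rceil$. Suppose that $m:=\min\{1/\varepsilon,n\}\ge m_0$. Then every linear relaxation with gap at most $\alpha$ on unweighted disjoint unions of paths has size at least $2^{cm}$.

**Proof:**
Put $b=\lfloor\varepsilon n\rfloor+2\le3n/m$. Let $k$ be the largest even number with $(2k+2)b\le n/3$. For large $m_0$ we have $k=\Omega(m)$ and $M<2n/3$. Since $b\ge\varepsilon n/2+3/2$, we also have $\lfloor n/2\rfloor+b>M$.

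Split $V$ into $2k+2$ blocks of size $b$ and two further sets $Y_1,Y_2$ whose sizes differ by at most one. Put a path on each of these sets. Pair the last $k+2$ blocks in a fixed way, and pair the first $k$ blocks by a perfect matching $\mu$. Join the two paths of each pair into one path by one edge. Call the resulting graph $G_\mu$.

Suppose that a feasible partition cuts no edge. Then $Y_1$ and $Y_2$ lie in different parts, since together they have at least $2n/3$ vertices. There are $k+1$ pairs of blocks, an odd number, so one part contains at least $k+2$ blocks. This part has at least $\lfloor n/2\rfloor+b>M$ vertices, a contradiction. Hence $CutSize\ge1$ and $Bound\ge1/\alpha$ for every $G_\mu$.

For an odd set $U\subseteq\{1,\dots,k\}$, let the first part consist of $Y_1$, the blocks in $U$, and the first $(k+1-|U|)/2$ fixed pairs. Both parts have at most $\lceil n/2\rceil$ vertices. This partition does not depend on $\mu$, and it cuts exactly $|\mu\cap\delta(U)|$ edges of $G_\mu$. Extend its metric to a solution of the relaxation, and let $\sigma_i(U)\ge0$ be the slack of the $i$-th inequality.

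As in [27], linear programming duality gives numbers $y_i(\mu)\ge0$ with
$$|\mu\cap\delta(U)|-\frac1\alpha=y_0(\mu)+\sum_{i=1}^{s}y_i(\mu)\,\sigma_i(U),$$
where $s$ is the size of the relaxation. So the matrix on the left has nonnegative rank at most $s+1$, and the cited theorem applies. ■

Theorems 1 and 4 together locate the threshold.

**Corollary 1**
Let $p=2$, $g\equiv1$, and $M=\lceil(1+\varepsilon)n/2\rceil$ with $\varepsilon=\varepsilon(n)\in[0,1]$. Linear relaxations in the sense of Definition 2 with polynomial size and a constant gap on planar graphs exist if and only if $\varepsilon=\Omega(1/\log n)$.

The preprint [23] states the bound $2^{\Omega(k)}$ for the positive semidefinite rank of the same matrices. Given that result, the same graphs show that semidefinite relaxations have the same threshold.

## 6 Conclusion and further Work

For a fixed number of parts and a fixed positive imbalance, a flow bound of size polynomial in $N$ determines $CutSize$ within a factor $O(\log n)$. On graphs with a fixed excluded minor the factor is constant. No part has to exceed the prescribed size. For two parts, a constant gap on planar graphs costs a factor $2^{\Theta(1/\varepsilon)}$ in the size of an edge-independent linear program, as long as $\varepsilon\ge1/n$.

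Three questions remain. Firstly, the positive results do not cover perfect balance. By Theorem 4, a small linear program with a constant gap for planar bisection would have to depend on the graph. Secondly, we do not know whether $p^{O(p/\varepsilon)}$ is the right dependence on $p$. Thirdly, the constants have not been optimized, and we have made no experiments. The tests need only sorting and spanning trees, so they could be tried as cutting planes in a branch & bound code.

## Appendix

### Proof of Lemma 1

**Proof:**
Choose $\xi$ uniformly from $[0,1)$ and put $s_i=2^{i+\xi}$ for $i\in\mathbb Z$. Level $i$ consists of the vertices $v\in U$ with $s_i\le r(v)<2s_i$. For each nonempty level take a partition from Definition 3 with $\Delta=s_i/2$. Its nonempty intersections with that level are the pieces, and they get $s_P=s_i$. This gives (a).

Claim (b) is trivial if $d(u,v)\ge r(u)/2$. Otherwise $r(v)>r(u)/2$, and the two levels differ with probability at most
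$$\log_2\frac{r(u)}{r(v)}\le\frac{r(u)-r(v)}{r(v)\ln2}\le\frac{3\,d(u,v)}{r(u)}.$$
If the levels agree, then $\Delta>r(u)/4$. The edge is then separated with conditional probability at most $4\beta\,d(u,v)/r(u)$. Since $\beta\ge1$, (b) follows. ■

### Proof of Lemma 2

**Proof:**
Start with $Q=\emptyset$ and scan $U$ in order of nondecreasing $\rho$. Add $v$ to $Q$ if its distance from the current set $Q_0\cup Q$ exceeds $2\rho(v)$. The distance from the empty set is $\infty$. Property (b) holds for $v$ as soon as $v$ has been scanned.

If $a$ is added after $b$, then $d(a,b)>2\rho(a)\ge\rho(a)+\rho(b)$. This gives (a).

Let $a\in Q$ and $v\in B_a$. From $d(a,Q_0)>2\rho(a)$ we get $d(v,Q_0)\ge\rho(a)$. Suppose that $\rho(v)<\rho(a)/2$. Then $v$ was scanned before $a$. So when $a$ was scanned, some $b\in Q_0\cup Q$ satisfied $d(a,b)\le\rho(a)+2\rho(v)<2\rho(a)$. Then $a$ would not have been added. This proves (c). ■

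### Proof of Lemma 3

**Proof:**
We require $d$ to be a normalized metric, and we add the following system for each $j$.

Take a sorting network with $N$ inputs and depth $O(\log N)$ [2]. Assign $g(v)$ of its inputs to each vertex $v$. On 0/1 values, output $k$ equals 1 exactly if at least $k$ inputs equal 1. We call the incoming wires of a comparator $a$ and $b$. Its outgoing wires are called $\vee$ (the maximum) and $\wedge$ (the minimum).

A *route* is a nonempty sequence of wires in which any two consecutive wires enter and leave the same comparator. It is *complete* if it runs from an input of the network to an output. Because of the logarithmic depth there are $N^{O(1)}$ routes.

Each route $\omega$ gets variables $X_\omega=(y_\omega,d_\omega)$, where $y_\omega\ge0$ and $d_\omega$ is a metric on $V^+$. Put $X=(1,d)$. The constraints are as follows, with vectors compared by components.

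- If $\omega$ starts at an input assigned to $v$, then $d_\omega(v,\tau_j)=y_\omega$.
- If $\omega$ consists of one input wire, then $X_\omega\le X$.
- If $\omega$ consists of one output wire $k>M$, then $X_\omega=X$.
- For every comparator:

$$\begin{array}{ll}
\omega\text{ starts at }\vee:&X_{a\omega}=X_{b\omega}=X_\omega,\\
\omega\text{ starts at }\wedge:&X_{a\omega}+X_{b\omega}=X_\omega,\\
\omega\text{ ends at }a:&X_{\omega\vee}+X_{\omega\wedge}\le X_\omega,\\
\omega\text{ ends at }b:&X_{\omega\vee}\le X_\omega,\quad X_{\omega\wedge}\le X_\omega .
\end{array}$$

*Feasible partitions extend.* Feed the network with the indicator of $V_j$. Call a route *open* if all its wires carry 0 and, at each of its steps from $a$ to $\wedge$, the wire $b$ carries 1. Put $X_\omega=X$ for open routes and $X_\omega=0$ for all others.

An open route can start at an input of $v$ only if $v\notin V_j$, and all outputs $k>M$ carry 0. This gives the first three constraints. No extension of a route that is not open is open. For an open route $\omega$ there are three cases to check:

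- If it starts at $\vee$, both backward extensions are open.
- If it starts at $\wedge$, exactly one backward extension is open, depending on the value of $b$.
- If it ends at $a$, exactly one forward extension is open, again depending on the value of $b$.

The constraints for routes ending at $b$ are immediate.

*Solutions are admissible.* Fix $C,t,T,q$ as in Definition 4, and feed the network with the indicator of $C$. Call a route *active* if all its wires carry 1 and, at each of its steps from $b$ to $\vee$, the wire $a$ carries 0.

An active route starting at $\vee$ has exactly one active backward extension. One starting at $\wedge$ has two. In both cases the vectors of the active extensions sum to $X_\omega$. The outputs $k=M+1,\dots,M+t$ carry 1. By induction, for each of these $k$,
$$\sum_{\omega\text{ complete, active, ending at }k}X_\omega=X. \tag{3}$$

An active route ending at $b$ has at most one active forward extension, because the two extensions require different values of $a$. For a route ending at $a$, the constraint bounds the sum over both extensions. By induction, for every input $i$,
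$$\sum_{\omega\text{ complete, active, starting at }i}X_\omega\le X. \tag{4}$$

Let $\Omega$ be the set of all routes that occur in the $t$ sums (3). Each $\omega\in\Omega$ starts at an input of some vertex $v_\omega\in C$. The triangle inequality for $d_\omega$ gives
$$y_\omega=d_\omega(v_\omega,\tau_j)\le d_\omega(T)+d_\omega(v_\omega,q(v_\omega)).$$
We sum this over $\Omega$. By (3) the left sides add up to $t$, and the terms $d_\omega(T)$ add up to $t\cdot d(T)$. By (4), and because $v$ has $g(v)$ inputs, the last terms add up to at most $\sum_{v\in C}g(v)\,d(v,q(v))$. This is (1). ■

### Proof of Lemma 4

**Proof:**
A collection of disjoint heavy sets has $k\le K$ members. The first $k$ draws meet all of them with probability at least $k!/K^k\ge e^{-K}$. So the probability that none of the sampled sets meets all of them is at most $(8K+8)^{-n}$. There are at most $(K+1)^n$ collections. Hence the family fails with probability at most $8^{-n}$. ■

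### Proof of Lemma 5

**Proof:**
Choose $\theta$ uniformly from $[\frac1{100},\frac1{50}]$ and put $C_j=\{v\in V:d(v,\tau_j)\le\theta\}$. These sets are disjoint, since the terminals have distance 1. For fixed $\theta$ and $j$ we construct a random set $S_j\subseteq C_j$ such that $g(C_j\setminus S_j)\le M$ and
$$\Pr[v\in S_j]\le48\,d(v,\tau_j),\qquad\Pr[S_j\text{ separates }u,v]\le672\,\beta\,d(u,v) \tag{5}$$
for all vertices $v$ and all edges $\{u,v\}$ inside $C_j$.

This is enough. Put $A_j=C_j\setminus S_j$, and let $Z$ be the rest. Then (a) holds. For (b), let $\tau_j$ be a terminal nearest to $v$, at distance $x$. We have $\Pr[\theta<x]\le50x$, so $\Pr[v\in Z]\le98x$. For (c), at most two terminals lie within distance $\frac1{50}$ of $u$ or $v$. For each of them, $C_j$ separates $u$ and $v$ with probability at most $100\,d(u,v)$. If no $C_j$ separates them, they either both lie in $Z$ or lie in the same $C_j$, where (5) applies. The total is at most $872\beta\,d(u,v)$.

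Now fix $\theta$ and $j$, and write $C=C_j$, $S=S_j$, and $\tau=\tau_j$. If $g(C)\le M$, take $S=\emptyset$. Otherwise let $t=g(C)-M$, let $\rho$ be the $t$-radius in $C$, and put
$$r(v)=\min\{\rho(v),d(v,\tau)\},\qquad\Lambda=\frac1t\sum_{v\in C}g(v)\,r(v).$$
The function $r$ satisfies the hypothesis of Lemma 1, and $r\le\frac1{50}$. We need $g(S)\ge t$.

*Case 1: $\Lambda>\frac1{12}$.* Apply Lemma 1 to $C$ and $r$. Each piece has diameter less than the $t$-radius of its vertices, so it has weight less than $t$. Put $\pi_P=48s_P\le1$. For every outcome of the partition,
$$\sum_P\pi_P\,g(P)\ \ge\ 24\sum_{v\in C}g(v)\,r(v)\ >\ 2t .$$

Consider the polytope of all vectors $z$ with entries $z_P\in[0,1]$ and $\sum z_Pg(P)=\sum\pi_Pg(P)$. Each of its vertices has at most one fractional entry. Choose a random vertex $z$ with expectation $\pi$, and let $S$ be the union of the pieces with $z_P=1$. Then $g(S)\ge2t-t=t$.

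Given the partition, a piece containing $v$ is selected with probability at most $48r(v)$. This gives the first part of (5). For the second part let $r(u)\ge r(v)$. If $r(u)=0$, neither end is selected. Otherwise $S$ separates the edge with probability at most
$$\frac{7\beta\,d(u,v)}{r(u)}\cdot96\,r(u)=672\,\beta\,d(u,v).$$

*Case 2: $\Lambda\le\frac1{12}$.* Let $Q,T,q$ be the data of the test for $C$, and put $Q^+=Q\cup\{\tau\}$. By Lemma 2(b), $d(v,q(v))\le\min\{2\rho(v),d(v,\tau)\}\le2r(v)$. So the test gives
$$d(T)\ge1-2\Lambda. \tag{6}$$
By Lemma 2(c) we have $r\ge\rho(a)/2$ on $B_a$ for each $a\in Q$. These balls are disjoint and have weight at least $t$. Hence
$$\sum_{a\in Q}\rho(a)\le2\Lambda. \tag{7}$$

For $s>0$ join two points of $Q^+$ if their distance is at most $2s$. Each component $X$ of this graph that does not contain $\tau$ defines a *moat*
$$S(s,X)=\{v\in C:d(v,X)\le s\}.$$
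The moats for one value of $s$ are disjoint. We measure a set of pairs $(s,X)$ by counting the components and integrating over $s$.

Since $T$ is a minimum spanning tree, the number of moats for $s$ equals the number of edges of $T$ that are longer than $2s$. So all moats together have measure $d(T)/2$. If a moat has weight less than $t$, then $s<\rho(a)$ for all $a\in X$. Such moats therefore have measure at most $\sum_{a\in Q}\rho(a)$. By (6) and (7), the moats of weight at least $t$ have measure at least
$$\tfrac12-3\Lambda\ \ge\ \tfrac14 .$$
Let $S$ be one of these moats, chosen according to the normalized measure.

If $v\in S(s,X)$, then $d(v,\tau)\ge d(X,\tau)-s>s$. So the moats containing $v$ have measure at most $d(v,\tau)$, and $\Pr[v\in S]\le4\,d(v,\tau)$.

Finally, suppose that $u\in S(s,X)$ and $v\in C\setminus S(s,X)$. All points of $Q^+$ within distance $s$ of $u$ belong to $X$, so $d(u,X)=d(u,Q^+)$. Therefore
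$$d(u,Q^+)\ \le\ s\ <\ d(v,X)\ \le\ d(u,Q^+)+d(u,v).$$
So $s$ lies in a fixed interval of length $d(u,v)$, and for each $s$ at most one moat contains $u$. The same holds with $u$ and $v$ exchanged. Hence $S$ separates them with probability at most $8\,d(u,v)$, and (5) holds in this case too. ■
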